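\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calE}{\mathcal{E}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Limits of Robust Mean Estimation\\ under Entrywise Quantization}
\author{Claude}
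\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the mean of a random vector in $\R^d$ with bounded covariance can be estimated when each entry is quantized separately and an $\eta$-fraction of the quantized samples is corrupted. Without quantization, the optimal large-sample error is of order $\sqrt\eta$. With one i.i.d.\ bit per entry, as in the scheme of Abdalla and Chen, we show that it is of order $\sqrt\eta\,d^{1/4}$. With arbitrary entrywise one-bit quantizers, even adaptive ones, it is of order $\sqrt{\eta\log d/\log\log d}$ for $\eta\le1/\log d$. For non-adaptive entrywise quantizers, $\log_2\log d\pm O(1)$ bits per entry are necessary and sufficient for the dimension-free rate.
\end{abstract}

\section{Introduction}

A central fact of robust statistics is that the cost of outliers need not grow with the dimension. If $X\in\R^d$ has covariance at most the identity and an adversary replaces an $\eta$-fraction of a large sample, then the mean of $X$ can be estimated with Euclidean error $O(\sqrt\eta)$, and this is optimal \cite{LM,DL}.

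Abdalla and Chen \cite{AC} studied this problem when every entry is reduced to one dithered bit $\sign(X_{ij}+\lambda_j\tau_{ij})$, with $\tau_{ij}$ uniform on $[-1,1]$. Their corruption term is $\max_j\lambda_j\sqrt\eta$ \cite[Theorem 3.5]{AC}, in which the dimension does not appear. However, $\lambda_j$ must exceed an extreme quantile of the $j$-th entry, and under a covariance bound this quantile can be of order $\sqrt n$ for $n$ samples. We ask whether a better dithering level, quantizer or estimator can restore the rate $\sqrt\eta$.

We keep the structural feature of their scheme: it is \emph{entrywise}, so the symbol $\dot X_{ij}$ is computed without looking at the other entries of $X_i$. This is forced when each coordinate is read by its own sensor. We allow $L$ levels per entry and distinguish three settings, the last two named as in \cite{KD}.
\begin{itemize}
\item \emph{I.i.d.}: coordinate $j$ has an arbitrary randomized quantizer, that is, a Markov kernel $W_j$ from $\R$ to $[L]$. Given the data, the symbols $\dot X_{ij}\sim W_j(\cdot\,|X_{ij})$ are independent. The estimator receives only the symbols. This includes the scheme of \cite{AC}.
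\item \emph{Distributed}: $\dot X_{ij}=q_{ij}(X_{ij})$, where the measurable maps $q_{ij}:\R\to[L]$ are determined by a random seed. The seed is independent of the data and known to the estimator.
\item \emph{Adaptive}: the maps $q_{i1},\dots,q_{id}$ may also depend on the messages received for samples $1,\dots,i-1$.
\end{itemize}

Our first result is that i.i.d.\ quantization with $L=2^b$ levels replaces the operator norm of the covariance bound by its Schatten $L$-norm, for fixed $\eta$. The loss is therefore polynomial in $d$ for every fixed number of bits. For one bit we find the minimax error in all parameters (Theorems \ref{thm:onebit} and \ref{thm:levels}).

Our second result is the minimax corruption error in the distributed setting, for every $d$ and $L$ and every $\eta$ below an absolute constant (Theorem \ref{thm:dist}). A known seed reduces the loss exponentially but does not remove it. The table lists some consequences for covariance at most the identity and large $n$. Each entry is both an upper and a lower bound, up to constant factors.
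\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Bits per entry & Setting & Minimax error\\
\hline
$1$ & i.i.d. & $\sqrt\eta\,d^{1/4}$\\
$b$ & i.i.d., $\eta$ fixed & $d^{1/2^{b+1}}$\\
$1$ & distributed or adaptive, $\eta\le1/\log d$ & $\sqrt{\eta\log d/\log\log d}$\\
$b$ & distributed, $\eta$ fixed & $\sqrt{1+2^{-b}\log d}$\\
\hline
\end{tabular}
\end{center}

Our third result concerns the partial quantization setting of \cite{AC}, where the quantizers are tuned on some unquantized samples. The bound $\sqrt\eta\,d^{1/4}$ persists until those samples are numerous enough to beat it on their own (Theorem \ref{thm:partial}).

The results have three limitations. The lower bounds do not cover quantizers that first mix the coordinates, such as the random rotation in \cite[Remark 3.3]{AC}. The estimators that show sharpness do not run in polynomial time. Finally, for i.i.d.\ schemes with more than one bit, the bounds match in the dimension but not in $\eta$.

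\subsection*{Related Work}

The univariate problem without corruption is now well understood. Lau and Scarlett \cite{LS1} found the adaptive one-bit rates under moment assumptions, including an unavoidable logarithmic loss under finite variance. They also observed that the estimator of \cite{AC} needs order $\epsilon^{-4}$ samples for accuracy $\epsilon$ in the worst case. Miao \cite{Miao} and Lau and Scarlett \cite{LS2}, among others, attained the optimal rates without adaptivity. Our distributed scheme borrows two devices from these works: dyadic shells, and random signs that let the estimator isolate one shell. Stochastic rounding to geometric levels, which we use in the i.i.d.\ setting, is standard in gradient compression \cite{Hor}.

Cheu, Smith and Ullman \cite{CSU} showed that corruption after a locally private channel is amplified by the dimension. Acharya, Sun and Zhang \cite{ASZ} proved such bounds for discrete distributions under privacy and communication constraints; see also \cite{CS}. Lemma \ref{lem:couple} is a version of the reduction used in this literature. Those works limit the information in a whole message. Here a message has at least $d$ bits, and the loss comes from heavy tails combined with the entrywise structure. We know of no earlier dimension-dependent lower bound on the corruption error in this setting.

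We also use the Hellinger modulus of continuity of Donoho and Liu \cite{DoLi} and its convex dual \cite{PW}. Bahmani \cite{Bah} used the empirical characteristic function for robust mean estimation from unquantized data. Our estimators adapt that idea to quantized data.

\subsection*{Organization}

Section \ref{sec:background} defines the problem and proves two general lemmas. Section \ref{sec:iid} treats i.i.d.\ schemes, Section \ref{sec:dist} treats distributed and adaptive schemes, and Section \ref{sec:partial} treats partial quantization.

\section{Background}\label{sec:background}

Let $D=\diag(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_j>0$, and let $\|D\|_p=(\sum_j\sigma_j^{2p})^{1/p}$ be its Schatten $p$-norm. We write $\calP(D)$ for the set of laws on $\R^d$ such that
\[
\Cov(X)\preceq D\qquad\text{and}\qquad \mu:=\E X\in\mathcal B:=\prod_{j=1}^d[-\sigma_j,\sigma_j].
\]
Thus the location of each entry is known to within $\sigma_j$, and our lower bounds are not caused by a search for it. Note that $\E X_j^2\le2\sigma_j^2$ on this class.

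The sample $X_1,\dots,X_n$ is i.i.d.\ from a law in $\calP(D)$. An adversary, who knows the law, the data and all the randomness, replaces at most $\eta n$ of the messages $\dot X_i\in[L]^d$. This is the post-quantization noise of \cite{AC}. In the adaptive setting, the adversary acts on each message as it is sent.

Let $\calR_L^{\rm iid}(D)$ be the infimum of all $r$ for which some i.i.d.\ scheme and some estimator satisfy $\mathbb P(\|\widehat\mu-\mu\|_2>r)\le\delta$, for every law in $\calP(D)$ and every adversary. The scheme and the estimator may depend on $n,D,\eta,\delta$. We define $\calR_L^{\rm dist}$ and $\calR_L^{\rm ad}$ in the same way, so that $\calR_L^{\rm ad}\le\calR_L^{\rm dist}\le\calR_L^{\rm iid}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $L\ge2$ and
\begin{equation}\label{eq:standing}
0<\eta\le c_0,\qquad 0<\delta\le c_0,\qquad \sqrt{\log(1/\delta)/n}\le c_0,
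\end{equation}
where $c_0\le1/32$ is a sufficiently small absolute constant.

\subsection{Background on couplings and characteristic functions}

For laws $p,q$ on a finite set, define
\[
H^2(p,q)=\sum_k(\sqrt{p_k}-\sqrt{q_k})^2,\qquad \Delta(p,q)=\sum_k\frac{(p_k-q_k)^2}{p_k+q_k},
\]
with $0/0=0$. Clearly $H^2\le\Delta$. We use three standard facts \cite[Chapter 2]{Tsy}: $\TV\le H$; $H^2$ is subadditive over products; and
\begin{equation}\label{eq:lecam}
1-\TV(p^{\otimes n},q^{\otimes n})\ge\tfrac12\big(1-H^2(p,q)/2\big)^{2n}.
\end{equation}
We write $\mu(P)$ for the mean of $P$, and $PQ$ for the law of the output of a quantizer $Q$ whose input has law $P$.

\begin{lemma}\label{lem:couple}
Fix a scheme. Let $\theta$ be a random index with finitely many values, and let $P_\theta,P'_\theta\in\calP(D)$ have means at distance more than $2r$. Suppose that
\[
\E_\theta\TV(P_\theta Q,P'_\theta Q)\le\eta/4
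\]
for every quantizer $Q$ that the scheme can apply to a sample. If the scheme is adaptive, suppose also that $P_\theta$ does not depend on $\theta$. Then every estimator has error greater than $r$ with probability at least $3/8$, for some law and some adversary.
\end{lemma}

\begin{proof}
Let $Q_i$ be the $i$-th quantizer in an uncorrupted run on data from $P_\theta$. By assumption, its law does not depend on $\theta$. Hence some fixed $\theta$ satisfies $\sum_i\E\TV(P_\theta Q_i,P'_\theta Q_i)\le\eta n/4$.

Now draw the data from $P'_\theta$. At each step, let the adversary use a maximal coupling to replace the message by one with conditional law $P_\theta Q_i$. The seed and the received messages are then distributed as in the uncorrupted run, and the expected number of changes is at most $\eta n/4$. By Markov's inequality, the budget is exceeded with probability at most $1/4$. If the adversary stops when the budget runs out, the two laws of the estimator's input are within $1/4$ in total variation. The two success events are disjoint, so the two failure probabilities sum to at least $3/4$.
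\end{proof}

Our estimators read the mean from the phase of an approximate characteristic function. Fix a $1/2$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le5^d$. For $a>0$, let $s_0$ be the least nonnegative integer with $2^{s_0}a\ge2\sqrt{\tr D}$, and set
\[
T_a=\{2^{-s}v/a:\ v\in\mathcal N,\ s=0,\dots,s_0\}.
\]
Given a function $\widehat F:T_a\to\mathbb C$, define
\begin{equation}\label{eq:estimator}
\widehat\mu\in\operatorname*{arg\,min}_{\nu\in\mathcal B}\ \max_{t\in T_a}\big|\im\big(\widehat F(t)e^{-\ii\langle t,\nu\rangle}\big)\big|.
\end{equation}

\begin{lemma}\label{lem:phase}
Let $\mu\in\mathcal B$ and $\xi\le1/10$. Suppose that, for every $t\in T_a$, the number $\widehat F(t)e^{-\ii\langle t,\mu\rangle}$ has real part at least $1/2$ and imaginary part in $[-\xi,\xi]$. Then $\|\widehat\mu-\mu\|_2\le16a\xi$.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the argument of $\widehat F(t)$. Since $|\widehat F(t)|\ge1/2$, we have $|\sin(\varphi_t-\langle t,\nu\rangle)|\le2\xi$ for both $\nu=\mu$ and $\nu=\widehat\mu$. Therefore
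\[
|\sin\langle t,\widehat\mu-\mu\rangle|\le4\xi<\sin(1/2)\qquad\text{for all }t\in T_a.
\]
Choose $v\in\mathcal N$ such that $\beta:=\langle v,\widehat\mu-\mu\rangle/a\ge\|\widehat\mu-\mu\|_2/(2a)$. Note that $\beta\le2^{s_0}$. If $\beta>1$, then $2^{-s}\beta\in(1/2,1]$ for some $s\le s_0$, which contradicts the display. Hence $\beta\le1$, and $\beta\le2\sin\beta\le8\xi$.
\end{proof}

We will also use the following telescoping bound. If $|\alpha_j|,|\beta_j|\le M_j$ and $M_j\ge1$, then
\begin{equation}\label{eq:telescope}
\Big|\prod_j\alpha_j-\prod_j\beta_j\Big|\le\Big(\prod_jM_j\Big)\sum_j|\alpha_j-\beta_j|.
\end{equation}

\section{Mean Estimation in the I.I.D.\ Setting}\label{sec:iid}

The lower bounds in this section rest on a fact about a single quantizer, which we prove first.

\subsection{The One-Dimensional Case}

\begin{lemma}\label{lem:modulus}
Let $W$ be a kernel from $\R$ to $[L]$, let $\sigma>0$ and let $0<h\le1$. There are laws $P,P'$ on $\R$ with second moments at most $\sigma^2$ such that
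\[
H(PW,P'W)\le h\qquad\text{and}\qquad|\mu(P)-\mu(P')|\ge\sigma h^{1-1/L}/24.
\]
\end{lemma}

Without quantization, the largest possible gap between the means is of order $\sigma h$. The extra factor $h^{-1/L}$ is what produces a dependence on the dimension, because we will take $h$ of order $\eta/\sqrt d$ in each of $d$ independent coordinates. The proof is by duality: if no such pair existed, we could construct a function on $[L]$ with $L+1$ different values.

\begin{proof}
By rescaling, assume $\sigma=1$. Set
\[
B=h^{-1/L},\qquad A=B/24,\qquad\omega=Ah,\qquad\beta=\omega/h^2.
\]
Let $\mathcal C$ be the compact convex set of laws on the grid $\{0,\pm1,\pm B,\dots,\pm B^{L-1}\}$ with second moment at most one. Maximizing over each coordinate of $g$ gives
\begin{equation}\label{eq:dual}
\beta\Delta(p,q)=\sup_{g\in\R^L}\sum_k\Big[g_k(p_k-q_k)-\frac{g_k^2(p_k+q_k)}{4\beta}\Big].
\end{equation}
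In particular, $\Delta$ is convex.

Suppose that the lemma fails. We claim that all $P,P'\in\mathcal C$ satisfy
\begin{equation}\label{eq:primal}
\mu(P)-\mu(P')\le\omega+\beta\Delta(PW,P'W).
\end{equation}
This is immediate if $\Delta\le h^2$. If $\Delta=sh^2$ with $s>1$, replace $P'$ by $P+(P'-P)/s$. By convexity the new pair has $\Delta\le h^2$, so the original gap is at most $s\omega=\beta\Delta$.

Write $Wg(x)=\sum_kg_kW(k|x)$, and consider
\[
\Phi(P,P';g)=\int(x-Wg)\,d(P-P')+\frac1{4\beta}\int W(g^2)\,d(P+P').
\]
This function is continuous, affine in $(P,P')$ and convex in $g$. By the minimax theorem \cite{Sion}, together with \eqref{eq:dual} and \eqref{eq:primal},
\[
\inf_g\max_{P,P'\in\mathcal C}\Phi=\max_{P,P'\in\mathcal C}\inf_g\Phi\le\omega.
\]
Fix $g$ such that $\Phi\le2\omega$ on $\mathcal C\times\mathcal C$, and note that $\beta\omega=A^2$. The choice $P=P'=\delta_0$ gives $W(g^2)(0)\le4A^2$. For a nonzero grid point $x$, use the laws $\delta_0$ and $(1-x^{-2})\delta_0+x^{-2}\delta_x$ in both orders. This gives
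\[
|x-Wg(x)+Wg(0)|\le2\omega x^2,\qquad W(g^2)(x)\le8A^2x^2.
\]
Let $f=g-Wg(0)$. Since $|Wg(0)|\le2A$ and $\omega|x|\le\omega B^{L-1}=1/24$, we obtain
\begin{equation}\label{eq:f}
W(f^2)(0)\le4A^2,\qquad W(f^2)(x)\le24A^2x^2,\qquad\sign(x)\,Wf(x)>|x|/2.
\end{equation}

It follows that $f$ takes a value with the sign of $x$ and with modulus in
\[
\big[\,|x|/4,\ 96A^2|x|\,\big]=\big[\,|x|/4,\ B^2|x|/6\,\big].
\]
Indeed, otherwise $\sign(x)f\le|x|/4+f^2/(96A^2|x|)$ everywhere, and averaging under $W(\cdot\,|x)$ contradicts \eqref{eq:f}.

By the first inequality in \eqref{eq:f}, $f$ also takes a value $f_0$ with $|f_0|\le2A=B/12$. Assume $f_0\ge0$; in the other case, reverse the signs below. Apply the previous paragraph to $x=(-1)^{k+1}B^k$ for $k=0,\dots,L-1$. The resulting $L$ values are distinct, because the intervals $[B^k/4,B^{k+2}/6]$ are disjoint for different $k$ of the same parity. They differ from $f_0$, because the positive ones are at least $B/4$. Thus $f$ takes $L+1$ values on $[L]$, a contradiction.
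\end{proof}

\subsection{The Multivariate Case}

We begin with one bit per entry, where the answer is complete.

\begin{theorem}[One bit]\label{thm:onebit}
Under \eqref{eq:standing}, we have $cr\le\calR_2^{\rm iid}(D)\le Cr$, where
\[
r^2=\frac{\tr D}{\sqrt n}+\|D\|_2\Big(\eta+\sqrt{\frac{\log(1/\delta)}n}\,\Big).
\]
The upper bound is attained with the bits $\sign(X_{ij}+\lambda_j\tau_{ij})$, for suitable $\lambda_j$.
\end{theorem}

So the quantizer of \cite{AC} is optimal in its class once the levels and the estimator are changed. Its corruption error is governed by the Frobenius norm $\|D\|_2$. For $D=I_d$ this error is of order $\sqrt\eta\,d^{1/4}$, however large $n$ is.

\begin{theorem}[Several levels]\label{thm:levels}
Under \eqref{eq:standing}, we have
\[
\calR_L^{\rm iid}(D)\ge\tfrac1{200}\,\eta^{1-1/L}\sqrt{\|D\|_L}.
\]
If moreover $L$ is even and $n\ge(d+\log(1/\delta))/\eta^2$, then $\calR_L^{\rm iid}(D)\le C\sqrt{\eta\|D\|_L}$.
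\end{theorem}

The constants do not depend on $L$. For $D=I_d$ and fixed $\eta$, one, two and three bits per entry give errors of order $d^{1/4}$, $d^{1/8}$ and $d^{1/16}$.

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:onebit} and \ref{thm:levels}]
Fix kernels $W_1,\dots,W_d$ and a number $0<h\le1$. Apply Lemma \ref{lem:modulus} to $W_j$ with
\[
\sigma=\sigma_j,\qquad h_j=h\,\sigma_j^L\Big/\Big(\sum_k\sigma_k^{2L}\Big)^{1/2},
\]
and let $P,P'$ be the products of the resulting laws. Both belong to $\calP(D)$. Since $\sum_jh_j^2=h^2$, the two laws of a message are within Hellinger distance $h$. On the other hand,
\[
\|\mu(P)-\mu(P')\|_2\ge\frac1{24}\Big(\sum_j\sigma_j^2h_j^{2-2/L}\Big)^{1/2}=\frac1{24}h^{1-1/L}\sqrt{\|D\|_L}.
\]
Taking $h=\eta/4$ and applying Lemma \ref{lem:couple} proves the lower bound in Theorem \ref{thm:levels}. For $L=2$, it gives the corruption term in Theorem \ref{thm:onebit}.

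The other two terms need no adversary. Let $L=2$ and $h^2=\log(1/(8\delta))/(2n)$. The right side of \eqref{eq:lecam} is then at least $\frac12e^{-2nh^2}=4\delta$. So under $P$ or $P'$, any estimator has error at least half the distance between the means with probability at least $2\delta$. This gives the term involving $\delta$.

Finally, apply Lemma \ref{lem:modulus} with $h_j=1/(2\sqrt n)$ for every $j$. In each coordinate, choose one of the two laws uniformly and independently. Changing one choice moves the law of all the messages by at most $1/2$ in total variation. Hence each event $E_j=\{|\widehat\mu_j-\mu_j|\ge\sigma_j\sqrt{h_j}/48\}$ has probability at least $1/4$. The variable $\sum_j\sigma_j^2\one_{E_j}/\tr D$ lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8>\delta$. On that event, $\|\widehat\mu-\mu\|_2^2\ge c\tr D/\sqrt n$.
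\end{proof}

We now describe the matching scheme. Let $L=2m$. Choose $0<a_j\le a$ and $\rho_j\ge1$, and put $\lambda_j=a_j\rho_j^{m-1}$. The $j$-th quantizer clips its input to $[-\lambda_j,\lambda_j]$. It then rounds the result at random, without bias, to one of the two neighboring points of
\[
\{\pm a_j\rho_j^k:\ k=0,\dots,m-1\}.
\]
For $m=1$, the output has the law of $\lambda_j\sign(x+\lambda_j\tau)$. We identify the symbols with these real values. For $t\in T_a$, define
\[
f_j(z)=\sqrt{1+a_j^2t_j^2}\;e^{\ii\vartheta_jz},\qquad\vartheta_j=\frac{\arctan(a_jt_j)}{a_j}.
\]
Let $\widehat F(t)$ be the average of $\prod_jf_j(z_j)$ over the received messages $z$, and let $\widehat\mu$ be given by \eqref{eq:estimator}. The reason for this choice is that $f_j(z)=1+\ii t_jz$ exactly at $z=\pm a_j$. The large rounding noise between the two central levels therefore causes no bias.

\begin{proposition}\label{prop:rounding}
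Let $\epsilon=\eta+\sqrt{\log(1/\delta)/n}$ and
\[
\calE=a\epsilon+\frac{\max_j\rho_j\sigma_j^2}a+\Big(\sum_j\frac{\sigma_j^4}{\lambda_j^2}\Big)^{1/2}+\Big(\frac1n\sum_j(a_j^2+\rho_j\sigma_j^2)\Big)^{1/2}.
\]
If $\calE\le ca$, then $\|\widehat\mu-\mu\|_2\le C\calE$ with probability at least $1-\delta$, for every law in $\calP(D)$ and every adversary.
\end{proposition}

\begin{proof}
Fix $t\in T_a$ and put $u=a_jt_j$. For $|z|\ge a_j$ we have $|u|\le\min\{1,|t_jz|\}$. Using $|\arctan u-u|\le|u|^3/3$, we get
\[
|f_j(z)-1-\ii t_jz|\le\frac{u^2}2+\frac{u^2|t_jz|}3+\frac{t_j^2z^2}2\le\frac32t_j^2z^2.
\]
Let $\dot x$ be the output of the $j$-th quantizer on input $x$. If $|x|\le a_j$, then $\dot x=\pm a_j$, and the left side vanishes at $z=\dot x$. If $|x|>a_j$, then $|\dot x|\le\rho_j|x|$ and $\E|\dot x|\le|x|$, so $\E\dot x^2\le\rho_jx^2$. In both cases $|\E\dot x-x|\le x^2/\lambda_j$. Therefore
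\[
|\E f_j(\dot x)-e^{\ii t_jx}|\le2\rho_jt_j^2x^2+|t_j|x^2/\lambda_j.
\]
The entries of $\dot X$ are independent given $X$. Also $\prod_j(1+a_j^2t_j^2)^{1/2}\le\sqrt e$, because $\|t\|_2\le1/a$. By \eqref{eq:telescope} and the Cauchy--Schwarz inequality,
\[
\Big|\E\prod_jf_j(\dot X_j)-\E e^{\ii\langle t,X\rangle}\Big|\le\frac Ca\bigg[\frac{\max_j\rho_j\sigma_j^2}a+\Big(\sum_j\frac{\sigma_j^4}{\lambda_j^2}\Big)^{1/2}\bigg].
\]
Moreover, the covariance bound gives $|\E e^{\ii\langle t,X\rangle}-e^{\ii\langle t,\mu\rangle}|\le\max_j\sigma_j^2/(2a^2)$.

It remains to handle sampling and corruption. Since $\|\vartheta\|_2\le1/a$, the sampling error of the uncorrupted average is at most $\sqrt e\,S$ for every $t$, where
\[
S=\sup_{\|\vartheta\|_2\le1/a}\Big|\frac1n\sum_{i=1}^ne^{\ii\langle\vartheta,\dot X_i\rangle}-\E e^{\ii\langle\vartheta,\dot X\rangle}\Big|.
\]
The functions $\sin$ and $\cos-1$ are $1$-Lipschitz and vanish at zero. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT} give, with independent random signs $s_i$,
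\[
\E S\le\frac8a\,\E\Big\|\frac1n\sum_is_i\dot X_i\Big\|_2\le\frac8a\Big(\frac1n\sum_j(a_j^2+2\rho_j\sigma_j^2)\Big)^{1/2}.
\]
By the bounded differences inequality, $S\le\E S+C\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$. The adversary changes each $\widehat F(t)$ by at most $2\sqrt e\,\eta$. Altogether, $|\widehat F(t)-e^{\ii\langle t,\mu\rangle}|\le C\calE/a$ on $T_a$, and Lemma \ref{lem:phase} applies.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:onebit} and \ref{thm:levels}]
For Theorem \ref{thm:onebit}, take $\rho_j=1$, $a=r/\epsilon$ and $\lambda_j=a_j=\min\{a,\sigma_jn^{1/4}\}$. Then $\max_j\sigma_j^2/a\le\|D\|_2/a\le r$, and
\[
\sum_j\frac{\sigma_j^4}{\lambda_j^2}\le\frac{\|D\|_2^2}{a^2}+\frac{\tr D}{\sqrt n}\le2r^2,\qquad\frac1n\sum_j(a_j^2+\sigma_j^2)\le2r^2.
\]
Hence $\calE\le Cr=C\epsilon a$.

For Theorem \ref{thm:levels}, put $M=\|D\|_L$, and take $a_j=a=\sqrt{M/\eta}$ and $\rho_j=M/\sigma_j^2$. Then
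\[
\sum_j\frac{\sigma_j^4}{\lambda_j^2}=\frac{\sum_j\sigma_j^{2L}}{a^2M^{L-2}}=\frac{M^2}{a^2}=(a\eta)^2.
\]
The other three terms of $\calE$ are each at most $2a\eta$, so $\calE\le7a\eta=7\sqrt{\eta M}$. In both cases \eqref{eq:standing} ensures $\calE\le ca$, and Proposition \ref{prop:rounding} applies.
\end{proof}

\section{Mean Estimation in the Distributed and Adaptive Settings}\label{sec:dist}

We now let the quantizers vary from sample to sample, so that different samples can inspect different scales. From here on $D=I_d$. Define
\[
\ell=\frac{\log d}L,\qquad\Lambda=\min\Big\{2+\ell,\ \frac1\eta\Big\},\qquad\kappa_*=1+\frac\ell{\log\Lambda}.
\]

\begin{theorem}[Arbitrary entrywise quantizers]\label{thm:dist}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] We have $\calR_L^{\rm dist}(I_d)\ge c\sqrt{\eta\kappa_*}$.
\item[(b)] If $d\ge16$, then $\calR_L^{\rm ad}(I_d)\ge c\sqrt{\eta\,(1+\ell/\log\log d)}$.
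\item[(c)] If $n\ge(d+\log(1/\delta))/\eta^2$, then $\calR_L^{\rm dist}(I_d)\le C\sqrt{\eta\kappa_*}$.
\end{enumerate}
\end{theorem}

For $L=2$ and $\eta\le1/\log d$, all three bounds are of order $\sqrt{\eta\log d/\log\log d}$. Adaptivity therefore does not help in this regime. Moreover, $\kappa_*$ is bounded exactly when $L$ is at least a constant multiple of $\log d$. So a distributed scheme needs $\log_2\log d-O(1)$ bits per entry to achieve error $O(\sqrt\eta)$. By Theorem \ref{thm:levels}, an i.i.d.\ scheme already achieves that error with this many bits.

\subsection{The Lower Bounds}

We hide the change of mean in rare spikes, whose size is one of $N$ geometrically spaced values. A quantizer with $L$ levels can separate at most $L$ of these sizes from all the smaller ones. For any other size, the new spikes are masked by smaller and more frequent ones.

\begin{proof}[Proof of Theorem \ref{thm:dist}(a) and (b)]
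Applying Lemma \ref{lem:couple} to $\delta_0$ and $(1-\eta/4)\delta_0+(\eta/4)\delta_{2e_1/\sqrt\eta}$ gives the bound $c\sqrt\eta$ in all settings. To go further, let $\kappa\ge1$ and $R\ge2$ be parameters, and set
\[
N=\lceil512\kappa L\rceil,\qquad\gamma=\min\{1,\kappa\eta\},\qquad u=\max\{1,\kappa\eta\}.
\]
Thus $\gamma u=\kappa\eta$. We will choose the parameters so that
\begin{equation}\label{eq:room}
R^{4N}\le d.
\end{equation}
For $k\in[N]$, let $y_k=R^k$ and $m_k=\lceil uy_k^2\rceil$. Since $2u\le N\le R^{2N}$, we have $m_k\le2uy_k^2\le d$.

\emph{The laws.} Let $\theta=(k,S)$, where $k$ is uniform on $[N]$ and $S$ is a uniformly random subset of $[d]$ of size $m_k$. Let $w_1,\dots,w_N\ge0$ be weights with sum at most one, specified below. Let $\pi$ put mass $w_l/(8y_l^2)$ at each of the points $\pm y_l$, and the remaining mass, which is at least $15/16$, at zero. Set
\[
\pi'=\pi+\frac{\delta_{y_k}-\delta_0}{4y_k^2}.
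\]
Both laws have second moment at most $1/2$. Their means are $0$ and $1/(4y_k)$.

Consider $X=\zeta Z/\sqrt\gamma$, where $\zeta\sim{\rm Bernoulli}(\gamma)$ and the entries of $Z$ are all independent. Under $P_\theta$, every entry of $Z$ has law $\pi$. Under $P'_\theta$, the entries in $S$ have law $\pi'$ instead, and then $\|\E Z\|_2^2\in[u/16,u/8]$. In both cases
\[
\Cov(X)=\Cov(Z)+(1-\gamma)(\E Z)(\E Z)^T\preceq I_d,
\]
because $u=1$ whenever $\gamma<1$. Thus both laws lie in $\calP(I_d)$, and their means are at distance at least $\sqrt{\gamma u}/4=\sqrt{\kappa\eta}/4$.

\emph{The messages.} Fix deterministic maps $Q=(q_1,\dots,q_d)$, and write $\bar q_j(z)=q_j(z/\sqrt\gamma)$. Call $l\in[N]$ \emph{fresh} for $j$ if
\[
\bar q_j(y_l)\notin\{\bar q_j(0),\bar q_j(y_1),\dots,\bar q_j(y_{l-1})\}.
\]
Let $p_l$ be the fraction of coordinates for which $l$ is fresh. Since there are only $L$ symbols, $\sum_lp_l\le L$. For $j\in S$, compare the laws of $\bar q_j(Z_j)$ under $\pi$ and $\pi'$. There are three cases.
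\begin{itemize}
\item If $\bar q_j(y_k)=\bar q_j(0)$, the laws coincide.
\item If $k$ is fresh for $j$, their total variation distance is $1/(4y_k^2)$.
\item Otherwise, $\bar q_j(y_k)=\bar q_j(y_l)$ for some fresh $l<k$. Mass $1/(4y_k^2)$ moves between two symbols that each have probability at least $w_l/(8y_l^2)$ under $\pi$. Hence $H^2\le\Delta\le y_l^2/(w_ly_k^4)$.
\end{itemize}
Use subadditivity of $\TV$ for the coordinates of the second type, and of $H^2$ for those of the third type. Averaging over $S$ and applying Jensen's inequality gives
\begin{equation}\label{eq:tv}
\E_S\TV(P_\theta Q,P'_\theta Q)\le\gamma\bigg[\frac{up_k}2+\Big(2u\sum_{l<k}\frac{p_lR^{2(l-k)}}{w_l}\Big)^{1/2}\bigg].
\end{equation}
After averaging over $k$, the first term contributes at most $\kappa\eta L/(2N)\le\eta/1024$. If the second contributes at most $\eta/8$, then Lemma \ref{lem:couple} gives the lower bound $\sqrt{\kappa\eta}/9$.

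\emph{Distributed schemes.} Take $R=\Lambda$ and $\kappa=\ell/(4096\log\Lambda)$. We may assume $\kappa\ge1$, since otherwise the bound $c\sqrt\eta$ suffices. Then $N\le1024\kappa L$, which gives \eqref{eq:room}. Let $w_l=2^{l-k}$ for $l<k$, and $w_l=0$ otherwise. We have
\[
\sum_k\sum_{l<k}p_l\,(2/R^2)^{k-l}\le4L/R^2.
\]
By Jensen's inequality, the second term in \eqref{eq:tv} contributes at most
\[
\gamma\Big(\frac{8uL}{NR^2}\Big)^{1/2}\le\frac{\sqrt{\gamma\eta}}{8R}\le\frac\eta8.
\]
The last step uses $\gamma/\eta=\min\{\kappa,1/\eta\}\le\Lambda\le R^2$. This proves (a).

\emph{Adaptive schemes.} Take $\kappa=\ell/(4096\log\log d)$, again assumed to be at least one, and $R=N$. Then $N\le\log d/(4\log\log d)$, which gives \eqref{eq:room}. Let $w_l=1/N$ for all $l$, so that $P_\theta$ does not depend on $\theta$. The second term in \eqref{eq:tv} now contributes at most
\[
\gamma\,(4uL)^{1/2}/R\le2\kappa\eta\sqrt L/N\le\eta/8.
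\]
This proves (b).
\end{proof}

\subsection{A Matching Scheme}

To match the factor $\log\Lambda$, we let one symbol stand for several dyadic shells, and separate the shells by random signs. This increases the variance. However, the added noise mainly affects the modulus of the characteristic function, while Lemma \ref{lem:phase} needs precision only in the phase.

Set
\[
N=\lceil8\kappa_*\rceil,\qquad J=\big\lceil\tfrac14\log_2\Lambda\big\rceil,\qquad K=N(L-1)J,\qquad a=\sqrt{N/\eta}.
\]
The inequality $\log x\le\sqrt x$ gives $\kappa_*\ge\frac12\sqrt{2+\ell}$. Using also $L-1\ge L/2$, we obtain
\begin{equation}\label{eq:params}
2^K\ge d,\qquad4^J\le4\sqrt\Lambda\le\min\{N,\ 4/\sqrt\eta\}.
\end{equation}
Let $z_k=2^ka$. For $k\in[K]$, the $k$-th \emph{shell} is $\{x:z_{k-1}<|x|\le z_k\}$. Split the shells into \emph{blocks} of $J$ consecutive shells, and split the blocks into $N$ \emph{groups} of $L-1$ blocks.

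For every entry of every sample, the seed contains a fair coin, a uniformly random group $G$, random signs $s_1,\dots,s_K$, and a dither $\tau$ uniform on $[-1,1]$. All these variables are independent. An entry $x$ is quantized as follows.
\begin{itemize}
\item On heads, send $b=\sign(x\one\{|x|\le a\}+a\tau)$.
\item On tails, if $x$ lies in a shell $k$ of the group $G$ and $s_kx+z_k\tau>0$, send the position within $G$ of the block containing that shell. Otherwise send $0$.
\end{itemize}
At most $L$ symbols are used.

To decode coordinate $j$ at frequency $t\in T_a$, call shell $k$ \emph{visible} if $8N|t_j|z_k\le1$. On tails, let $Z=4N\sum s_kz_k$, where the sum runs over the visible shells of the reported block; put $Z=0$ if the symbol is $0$. Define
\[
f_j=\begin{cases}1+2\ii t_jab&\text{on heads},\\ 1+\ii t_jZ-t_j^2Z^2&\text{on tails}.\end{cases}
\]
An invalid symbol is decoded as $f_j=1$. Let $\widehat F(t)$ be the average of $\prod_jf_j$ over the received messages, and define $\widehat\mu$ by \eqref{eq:estimator}.

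\begin{proof}[Proof of Theorem \ref{thm:dist}(c)]
On tails, summing a geometric series gives $|t_jZ|\le1$, so $|f_j|^2=1-t_j^2Z^2+t_j^4Z^4\le1$. On heads, $|f_j|\le e^{2a^2t_j^2}$. Therefore $|\prod_jf_j|\le e^2$ for every message, corrupted or not.

Fix the value $x$ of the $j$-th entry. Let $V_j$ be the union of $[-a,a]$ and the visible shells. Suppose that $x$ lies in shell $k$, the coin is tails, and $G$ contains that shell. Given the signs, the block is then reported with probability $(1+s_kx/z_k)/2$. Averaging over the whole seed gives, for every $x$,
\[
\E[f_j\,|\,x]=1+\ii t_jx\one_{V_j}(x)-w_j(x),\qquad w_j(x):=\tfrac12t_j^2\,\E[Z^2\,|\,x,\text{tails}].
\]
We have $0\le w_j\le1/2$, and $w_j=0$ on $[-a,a]$. Given tails, $Z$ is nonzero with probability at most $1/N$, and $|Z|\le8N2^J|x|$. Hence
\begin{equation}\label{eq:w}
w_j(x)\le32N4^Jt_j^2x^2.
\end{equation}

We compare $\E[f_j\,|\,x]$ with $(1-w_j(x))(1+\ii t_jx)$. They are equal on $[-a,a]$. On a visible shell, $|t_jx|\le1/(8N)$, so by \eqref{eq:params} and \eqref{eq:w} they differ by $w_j(x)|t_jx|\le4Nt_j^2x^2$. Outside $V_j$ they differ by at most $|t_jx|$, and there either $16N|t_jx|>1$ or $|x|>z_K\ge ad$. In all cases,
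\[
\big|\E[f_j\,|\,x]-(1-w_j(x))e^{\ii t_jx}\big|\le17Nt_j^2x^2+\frac{|t_j|x^2}{ad}.
\]
Let $\alpha=\prod_j(1-w_j(X_j))\in[0,1]$. The variables $f_j$ are independent given $X$. By \eqref{eq:telescope}, $\E X_j^2\le2$ and $\|t\|_2\le1/a$,
\begin{equation}\label{eq:damped}
\Big|\E\prod_jf_j-\E\,\alpha e^{\ii\langle t,X\rangle}\Big|\le CN/a^2=C\eta.
\end{equation}

Put $Y=\langle t,X-\mu\rangle$, so that $\E Y=0$ and $\E Y^2\le\eta/N$. By \eqref{eq:w}, $\E(1-\alpha)\le64\cdot4^J\eta$. The Cauchy--Schwarz inequality and \eqref{eq:params} now give
\begin{align*}
|\E\,\alpha\sin Y|&\le\tfrac12\E Y^2+\sqrt{\E(1-\alpha)\,\E Y^2}\le9\eta,\\
\E\,\alpha\cos Y&\ge1-\tfrac12\E Y^2-\E(1-\alpha)\ge1-\eta-256\sqrt\eta.
\end{align*}

Finally, $\log|T_a|\le Cd$ because $a\ge1$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the sampling error is at most $C\sqrt{(d+\log(1/\delta))/n}\le C\eta$ on all of $T_a$. The adversary adds at most $2e^2\eta$. Combined with \eqref{eq:damped} and the last two displays, this verifies the hypotheses of Lemma \ref{lem:phase} with $\xi=C\eta$. The error is at most $Ca\eta\le C\sqrt{\eta\kappa_*}$.
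\end{proof}

\section{Mean Estimation under Partial Quantization}\label{sec:partial}

The hard laws in Section \ref{sec:iid} depend on the quantizers, so one might hope to avoid them by tuning the quantizers to the data. Following \cite[Section 4]{AC}, suppose that $n_0\ge1$ of the samples are observed exactly. We even assume that these samples are not corrupted. Binary kernels $W_1,\dots,W_d$ are chosen as arbitrary functions of them, and are applied to the remaining samples as in the i.i.d.\ setting. The estimator sees the exact samples and the corrupted messages. Let $\calR^{\rm part}$ be the resulting minimax error over $\calP(I_d)$.

\begin{theorem}[Partial quantization]\label{thm:partial}
Under \eqref{eq:standing}, we have
\[
\calR^{\rm part}\ge c\min\big\{\sqrt{d/n_0},\ \sqrt\eta\,d^{1/4}\big\}.
\]
\end{theorem}

This is sharp for fixed $\delta$ when $n-n_0\ge(d+\log(1/\delta))/\eta^2$. The mean of the exact samples attains the first term, and Theorem \ref{thm:onebit} attains the second. In this regime, combining the two sources is no better than discarding one of them.

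For example, take $n_0=\sqrt n\log d$ as in \cite{AC}, with $d/\eta\le n\le d/\eta^2$ and $d\ge3$. The error is then at least $c\sqrt\eta\,d^{1/4}/\sqrt{\log d}$, whereas unquantized data give $O(\sqrt\eta)$ for fixed $\delta$. The explicit rates in \cite[Section 4]{AC} are stated for subgaussian data. The theorem shows that the robust one cannot extend to bounded covariance.

\begin{proof}
Let $h=\min\{1/(2n_0),\ \eta/(64\sqrt d)\}$ and $s=h^{-1/2}$. For $\theta\in\Theta=[0,1/2]^2$, define
\[
P_\theta=h\theta_1\delta_s+h\theta_2\delta_{-s}+(1-h\theta_1-h\theta_2)\delta_0.
\]
This law has second moment at most one and mean $\sqrt h(\theta_1-\theta_2)$. Draw $\theta^1,\dots,\theta^d$ independently with density proportional to $(1-h\theta_1-h\theta_2)^{-n_0}$, and let $X\sim\bigotimes_jP_{\theta^j}$.

Call coordinate $j$ \emph{unseen} if it vanishes in all the exact samples. This has probability at least $1-n_0h\ge1/2$. Given the exact samples, the kernels are fixed and the parameters $\theta^j$ are independent. By our choice of density, $\theta^j$ is then uniform on $\Theta$ for every unseen $j$.

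Next we find a direction in $\Theta$ that a given binary kernel $W$ can barely detect. Label its outputs so that $f(x)=W(1|x)$ satisfies $f(0)\le1/2$, and put $b_\pm=f(\pm s)-f(0)$. Define
\[
v=\begin{cases}
(1/4,\,0)&\text{if }b_+\le0,\\
(0,\,-1/4)&\text{if }b_+>0\ge b_-,\\
(b_-,-b_+)/(4\max\{b_+,b_-\})&\text{if }b_+,b_->0.
\end{cases}
\]
Then $v_1\ge0\ge v_2$ and $\|v\|_\infty=1/4$. Moving from $\theta$ to $\theta+v$ changes the mean by at least $\sqrt h/4$. It changes the probability of output $1$ by $h|v_1b_++v_2b_-|\le hf(0)/4$. Both outputs have probability at least $f(0)/2$ under every $P_\theta$, so
\begin{equation}\label{eq:blind}
H^2(P_\theta W,P_{\theta+v}W)\le h^2.
\end{equation}
Let $A=[0,1/4)\times(1/4,1/2]$. The sets $A$ and $A+v$ are disjoint subsets of $\Theta$, and together they cover half of its area.

Let $v^j$ be the direction associated with $W_j$. Call $j$ \emph{hidden} if it is unseen and $\theta^j\in A\cup(A+v^j)$. This has probability at least $1/4$. Set $\bar\theta^j=\theta^j-v^j$ if $j$ is hidden and $\theta^j\in A+v^j$, and set $\bar\theta^j=\theta^j$ otherwise. The exact samples and $\bar\theta$ determine which coordinates are hidden. Given these, each hidden $\theta^j$ is equally likely to be $\bar\theta^j$ or $\bar\theta^j+v^j$.

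By \eqref{eq:blind}, the laws of one message under $\theta$ and $\bar\theta$ are within $\sqrt d\,h\le\eta/64$ in total variation. The adversary uses maximal couplings to turn the messages into independent draws from their law under $\bar\theta$. By Markov's inequality, this exceeds the budget with probability at most $1/64$.

Ignore the budget for a moment. Given the exact samples and $\bar\theta$, the messages are independent of $\theta$. So each hidden coordinate is estimated with error at least $\sqrt h/8$ with conditional probability at least $1/2$. The fraction of coordinates with such an error therefore has mean at least $1/8$, and it is at least $1/16$ with probability at least $1/16$. Restoring the budget, we get
\[
\|\widehat\mu-\mu\|_2\ge\sqrt{dh}/32
\]
with probability at least $3/64>\delta$. This holds on average over $\theta$, and hence for some fixed $\theta$.
\end{proof}

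\begin{remark}
Abdalla and Chen also consider corruption before quantization. Our upper bounds cover it, since a corrupted sample affects only one message. The lower bounds of Section \ref{sec:dist} hold for it too, because the adversary knows the seed and only uses messages in the range of the quantizer. The lower bounds of Sections \ref{sec:iid} and \ref{sec:partial} hold for it whenever every symbol can be forced by some input. This is the case for the sign quantizers of \cite{AC}, whose dithers are bounded.
\end{remark}

\end{document}
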